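# Secrecy-Capacity-Achieving Inputs of the Additive Uniform Noise Wiretap Channel: A Lattice Phase at Non-Integer Noise Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an eavesdropper make quantization optimal? We study the additive uniform noise channel with a constraint on the mean of $|x|^\alpha$, and add an eavesdropper whose uniform noise is $t>1$ times wider than the receiver's. If $t$ is an integer, the known phase transition persists: a discrete input is optimal for $\alpha\le1$, while for $\alpha>1$ and an active constraint the optimal input has full support. If $t$ is not an integer, a lattice phase appears for every $\alpha>1$. With no peak constraint and a sufficiently large budget, every optimal input is supported on a shifted lattice whose spacing is the receiver's noise width. This includes the average power constraint. If the input is confined to an integer number $r$ of noise widths, the lattice is optimal for a range of active budgets exactly when $r\ge2\lfloor t\rfloor$. For every $t$, we also find in closed form the large-budget limit of the secrecy capacity without peak constraint.

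## I. Introduction

A peak amplitude constraint (PA) makes the capacity-achieving input discrete for Gaussian noise [1] and for uniform noise [2]. Stapmanns, Dias, Eilers and Pfister [3] (see also [4]) found a phase transition when an active cost $x^\alpha$ is added to the uniform channel. For $\alpha\le1$ the input stays on a fixed grid, and for $\alpha>1$ its support is the whole interval. Zhang [5] later solved the power-constrained problem without PA, where the optimal input has a density at every power.

Does this transition survive when the message must be hidden from an eavesdropper [6], [7]? For Gaussian noise, secrecy does not change the type of the optimal input. It remains Gaussian under a power constraint [8] and discrete under a PA [9]. We show that for uniform noise the answer depends on whether the ratio $t$ of the two noise widths is an integer. Under a power constraint alone, the optimal input has no atoms at any power if $t$ is an integer. Otherwise it is exactly a lattice distribution at all sufficiently large powers.

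Discrete optimizers under an average constraint are known for analytic noise densities [10], by arguments that do not locate the mass points. Uniform noise at an eavesdropper illustrates coset coding in [11]. The closest bound we know on the secrecy rate studied here comes from the theory of Bernoulli convolutions [12, Lemma 8], and we replace it by the sharp one.

## II. Problem statement

The receiver and the eavesdropper observe
$$Y=X+U_1,\qquad Z=X+U_t,\qquad t>1, \tag{1}$$
where $U_w$ is uniform on $(-w/2,w/2)$ and independent of $X$. We put $n:=\lfloor t\rfloor$ and $\rho:=t-n$.

The input takes values in $\mathcal X=\mathbb R$ (no PA) or in $\mathcal X=[0,r]$ (PA). The latter is the setting of [3], measured in units of the noise width. The cost constraint is $\langle c\rangle\le\bar c$, where $c(x)=|x|^\alpha$ with $\alpha>0$, and $\langle\cdot\rangle$ denotes expectation. The secrecy capacity is
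$$C_s(\bar c):=\sup\,\big[I(V;Y\mid T)-I(V;Z\mid T)\big], \tag{2}$$
over Markov chains $T-V-X-(Y,Z)$ with $T$ finite-valued and $\langle c\rangle\le\bar c$. This is the operational secrecy capacity of cost-constrained channels with finite alphabets [13], and we adopt it as the definition for (1). The cost constraint is *active* if $C_s(\bar c)<\sup C_s$. Under a PA, $\bar c^*$ denotes the least budget at which it is inactive.

Logarithms are natural, $H$ is Shannon entropy, $D$ is relative entropy, and $\eta(x):=-x\log x$. For an input distribution $\mu$ of finite cost, let $I_w(\mu):=I(X;X+U_w)$ and $R(\mu):=I_1(\mu)-I_t(\mu)$. Writing out the output density gives the dithering identity [14], [12, Lemma 5]
$$I_w(\mu)=\frac1w\int\eta\big(\mu[y,y+w)\big)\,dy=\int_0^1H(\lfloor X/w+u\rfloor)\,du. \tag{3}$$
We write $p^u$ for the distribution of $\lfloor X+u\rfloor$.

## III. Results

The functional $R$ need not be concave, so we allow time sharing. A *scheme* is a finite family of inputs $\mu_i$ with positive weights $\pi_i$ that sum to one and satisfy $\sum_i\pi_i\langle c\rangle_{\mu_i}\le\bar c$. Its rate is $\sum_i\pi_iR(\mu_i)$. An *optimal input* is any member of a scheme of maximal rate.

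**Theorem 1 (Optimality conditions).** *For $\bar c>0$, the maximal rate is $C_s(\bar c)$, and it is attained with at most two inputs. The function $C_s$ is concave. If $\lambda$ is a supergradient of $C_s$ at $\bar c$, then $0\le\lambda\le 2\log t/\bar c$, and every optimal input maximizes*
$$L_\lambda(\mu):=R(\mu)-\lambda\langle c\rangle_\mu .$$
*An active constraint implies $\lambda>0$, and $\lambda>0$ implies that optimal schemes use the whole budget.*

*Proof:* Entropy is bounded and continuous on any set of distributions on $\mathbb Z$ with a bounded moment of positive order. By (3), $R$ is therefore weakly continuous on the weakly compact sets $\{\langle c\rangle\le a\}$. By [12, Lemma 8], $0\le R\le2\log t$ for bounded inputs, and hence for all inputs of finite cost.

The objective in (2) is the mean of $R$ given $T$ minus the mean of $R$ given $(T,V)$. Thus $V=(T,X)$ is optimal, $C_s$ is the supremum of the rates, and $C_s$ is concave. Choosing the weights is a linear program with two constraints, so two inputs suffice. Along a maximizing sequence, an input whose weight tends to zero can be dropped, and the others have bounded cost. This gives attainment.

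Finally, $L_\lambda(\mu)\le C_s(\bar c)-\lambda\bar c$ for all $\mu$, while the mean of $L_\lambda$ over an optimal scheme is at least this value. Together with $\lambda\bar c\le C_s(\bar c)-C_s(0)$, this gives the remaining claims. ∎

Let $S_0:=\mathbb Z$ if $\mathcal X=\mathbb R$. Under a PA, let $S_0:=(\mathbb Z\cup(r+\mathbb Z))\cap[0,r]$, which is the grid of [2], [3].

**Theorem 2 (Main Theorem).** *The wiretap channel (1) has the following properties.*

**I.** *For every budget,*
$$C_s(\bar c)<C_\infty(t):=\frac{(1-\rho)\,n\log n+\rho\,(n+1)\log(n+1)}{t}.$$
*If $\mathcal X=\mathbb R$, then $C_s(\bar c)\to C_\infty(t)$ as $\bar c\to\infty$, so the constraint is always active. Moreover, $C_\infty(t)\ge\log t$, with equality exactly when $t\in\mathbb N$.*

**II.** *If $\alpha\le1$, then for all $t$ and $\bar c$ the secrecy capacity is attained by inputs supported in $S_0$.*

**III.** *If $\alpha>1$, $t\in\mathbb N$ and the constraint is active, then the optimal input is unique and its support is $\mathcal X$. It has no atoms if $\mathcal X=\mathbb R$, and no atoms outside $S_0$ under a PA.*

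**IVa.** *Let $\alpha>1$, $t\notin\mathbb N$ and $\mathcal X=\mathbb R$. For all sufficiently large $\bar c$, every optimal input has support $\theta+\mathbb Z$ for some $\theta$, and its masses are log-concave. For all sufficiently small $\bar c$, no scheme consisting only of inputs on shifts of $\mathbb Z$ is optimal.*

**IVb.** *Let $\alpha>1$, $t\notin\mathbb N$ and $\mathcal X=[0,r]$ with $r\in\mathbb N$. If $r\ge2n$, there is $\bar c_1<\bar c^*$ such that for $\bar c>\bar c_1$ the optimal input is unique and has support $\{0,\dots,r\}$. If $r<2n$ and the constraint is active, no optimal input is supported in $\{0,\dots,r\}$.*

### Proof of Case I

We first write mutual information as an interaction between pairs of input points. Let $Q$ be the quantile function of $\mu$. On the triangle $0<s<s'<1$, define
$$d:=Q(s')-Q(s),\qquad \nu(ds\,ds'):=\frac{ds\,ds'}{s'-s}.$$
We will repeatedly use that, for $u$ uniform on $(0,1)$,
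$$\lfloor x+d+u\rfloor-\lfloor x+u\rfloor=\begin{cases}\lfloor d\rfloor+1&\text{with probability }\{d\},\\ \lfloor d\rfloor&\text{otherwise,}\end{cases} \tag{4}$$
where $\{d\}$ is the fractional part.

**Lemma 3 (Pair formula).** *We have $I_w(\mu)=\int\min\{1,d/w\}\,d\nu$. Hence*
$$R(\mu)=\int\psi(d)\,d\nu,\qquad\psi(d):=\min\{1,d\}-\min\{1,d/t\}.$$

*Proof:* By scaling, take $w=1$. The level sets of $\lfloor Q+u\rfloor$ are intervals of lengths $p^u_k$. For such an interval $(a,b)$,
$$\int_a^b\!\!\int_b^1\frac{ds'\,ds}{s'-s}=\int_a^b\log(1-s)\,ds+(b-a)+\eta(b-a).$$
When we sum over the intervals, the first two terms cancel. So $H(p^u)$ is the $\nu$-measure of the pairs lying in different level sets. Now integrate over $u$, using (3) and (4). ∎

A tilde denotes piecewise linear interpolation between the integers. The difference $\tilde\psi-\psi$ vanishes outside $(n,n+1)$, and on that interval
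$$\tilde\psi(d)-\psi(d)=t^{-1}\min\{(1-\rho)(d-n),\ \rho\,(n+1-d)\}. \tag{5}$$
The quantile function of $p^u$ is $\lfloor Q+u\rfloor$ almost everywhere. Lemma 3 and (4) therefore give
$$R(\mu)=\int_0^1R(p^u)\,du-\Delta,\qquad\Delta:=\int(\tilde\psi-\psi)(d)\,d\nu\ge0. \tag{6}$$
Thus random rounding never lowers the mean secrecy rate, and it leaves it unchanged if $t\in\mathbb N$.

Next we evaluate $R$ for a distribution $p$ on $\mathbb Z$. A *window* $W$ is a set of $n$ consecutive integers, with weight $\omega_W=(1-\rho)/t$, or of $n+1$ consecutive integers, with weight $\omega_W=\rho/t$. Windows of weight zero are discarded. Then $\sum_{W\ni k}\omega_W=1$ for every $k$, and any two neighbouring integers share a window. By (3), $I_1(p)=H(p)$ and $I_t(p)=\sum_W\omega_W\eta(p(W))$. With $p_W$ denoting $p$ conditioned on $W$,
$$R(p)=\sum_W\omega_W\sum_{k\in W}p_k\log\frac{p(W)}{p_k}=C_\infty-\sum_W\omega_W\,p(W)\,D(p_W\|\mathrm{unif}_W). \tag{7}$$
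No distribution on $\mathbb Z$ is constant on every window, so $R(p)<C_\infty$. By (6) and Theorem 1, $C_s<C_\infty$.

For the limit, take $p_k\propto(h-|k|)_+^2$ with $h\in\mathbb N$. Bounding $D$ by the $\chi^2$-divergence shows that $p(W)D(p_W\|\mathrm{unif}_W)$ is at most a constant times $\max_{j,k\in W}(\sqrt{p_j}-\sqrt{p_k})^2=O(h^{-3})$. Only $O(h)$ windows contribute, so
$$R(p)\ge C_\infty-O(h^{-2}). \tag{8}$$
The comparison of $C_\infty$ with $\log t$ follows from the strict convexity of $x\log x$. ∎

### Proof of Case II

Let $\Sigma=\mathbb Z$ without PA and $\Sigma=\mathbb Z\cup(r+\mathbb Z)$ with PA. Fix $u\in(0,1)$. For $x$ between consecutive points $a<b$ of $\Sigma$, set $\varphi_u(x)=b$ if $x>a+u(b-a)$, and $\varphi_u(x)=a$ otherwise. This map is nondecreasing, sends $\mathcal X$ into $S_0$, commutes with integer shifts, and satisfies $\int_0^1\varphi_u(x)\,du=x$.

A pair at distance $d\le1$ is thus mapped to a pair at distance at most $1$, and a pair at distance $d\ge1$ to a pair at distance at least $1$. In both cases the mean distance remains $d$. Since $\psi$ is linear on $[0,1]$ and convex on $[1,\infty)$, Lemma 3 and Jensen's inequality show that $\varphi_u$ does not lower $R$ on average. It does not raise the mean cost either, because $c$ is concave on each $[a,b]$.

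Apply $\varphi_u$ to an optimal scheme. By Carathéodory's theorem, finitely many values of $u$ reproduce the mean rate and cost. ∎

### Proof of Case III

We first solve the problem on a lattice. Let $\Lambda$ be $\mathbb Z$ or a finite interval of integers. Let $\gamma$ be a convex sequence on $\Lambda$, tending to infinity at both ends if $\Lambda=\mathbb Z$, and set $e^{-\gamma}=0$ outside $\Lambda$. For $p$ on $\Lambda$ with $\langle\gamma\rangle_p<\infty$, put $\Phi(p):=R(p)-\langle\gamma\rangle_p$. We write $p\preceq p'$ if $p_lp'_k\le p_kp'_l$ for all $k<l$. This likelihood ratio order implies stochastic order.

**Lemma 4 (Lattice problem).** *The functional $\Phi$ has a unique maximizer $q$, and every maximizing sequence converges to it. The maximizer is positive and log-concave on $\Lambda$. With $M:=\Phi(q)$,*
$$M+\gamma_k=\sum_{W\ni k}\omega_W\log\frac{q(W)}{q_k}\qquad(k\in\Lambda), \tag{9}$$
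$$M-\Phi(p)=B(p):=\sum_W\omega_W\,p(W)\,D(p_W\|q_W). \tag{10}$$
*If $e^{-\gamma}\preceq e^{-\gamma'}$, then $q\preceq q'$. If in addition $\Lambda=\Lambda'$ and $\gamma-\gamma'$ is strictly increasing, then so is $q'/q$.*

*Proof:* A maximizer $q$ exists by compactness, as in Theorem 1. Each inner sum in (7) is homogeneous of degree one and nondecreasing in every mass. If $q$ vanished at a point of $\Lambda$ adjacent to its support, mixing in a mass $\varepsilon$ there would gain order $\varepsilon\log(1/\varepsilon)$ and lose $O(\varepsilon)$. So $q>0$.

We use the wiretap form [15] of the Blahut–Arimoto iteration, with Arimoto's convergence argument [16]. For positive $p^\circ$, let
$$(\mathcal Ap^\circ)_k:=\frac{e^{-\gamma_k}}{z(p^\circ)}\prod_{W\ni k}p^\circ(W)^{\omega_W},$$
where $z$ normalizes. Substitution gives
$$\Phi(p)+D(p\|\mathcal Ap^\circ)=\log z(p^\circ)+\sum_W\omega_W\,p(W)\log\frac{p(W)}{p^\circ(W)}. \tag{11}$$
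The last sum lies between $0$ and $D(p\|p^\circ)$ by data processing. Taking $p=\mathcal Ap^\circ$ yields $\log z(p^\circ)\le\Phi(\mathcal Ap^\circ)\le M$. Taking $p=p^\circ=q$ then yields $\mathcal Aq=q$ and $\log z(q)=M$, which is (9). Averaging (9) over $p$ and subtracting (7) gives (10). If $B(p)=0$, then $p/q$ is constant on every window, so $p=q$. Uniqueness follows, and with compactness so does the convergence of maximizing sequences.

Now iterate $\mathcal A$ from $p^{(0)}\propto e^{-\gamma}$. By (11),
$$M-\Phi(p^{(i+1)})\le D(q\|p^{(i)})-D(q\|p^{(i+1)}).$$
Since $D(q\|p^{(0)})<\infty$, the iterates form a maximizing sequence and converge to $q$. Log-concavity is preserved by sliding window sums, positive powers and products, so $q$ is log-concave.

The same operations preserve $\preceq$. For window sums, write two translates as $A_1\cup A_2$ and $A_2\cup A_3$ with $A_1<A_2<A_3$, and add the inequalities $p(A_j)p'(A_i)\le p(A_i)p'(A_j)$ for $i\in\{1,2\}$ and $j\in\{2,3\}$. Hence $q\preceq q'$. If $\Lambda=\Lambda'$, then by (9) the ratio $q'/q$ is $e^{\gamma-\gamma'}$ times a positive nondecreasing sequence, which gives the last claim. ∎

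We now optimize each $p^u$ separately and show that the results come from a single input. Zhang [5] uses this plan for the channel without eavesdropper.

For $u\in\mathbb R$, let $\Lambda_u:=\{\lfloor x+u\rfloor:x\in\mathcal X\}$. Define $\gamma^u$ on $\Lambda_u$ by
$$\gamma^u_{\lfloor u\rfloor}=0,\qquad\gamma^u_k-\gamma^u_{k-1}=\lambda c'(k-u).$$
This sequence is convex and nonnegative, and $\int_0^1\gamma^u_{\lfloor x+u\rfloor}\,du=\lambda c(x)$. Let $\Phi_u$, $q^u$ and $M_u$ be given by Lemma 4. Since $\Delta=0$,
$$L_\lambda(\mu)=\int_0^1\Phi_u(p^u)\,du\le\int_0^1M_u\,du, \tag{12}$$
with equality exactly when $p^u=q^u$ for almost every $u$. This condition determines $\mu$ uniquely.

Because $c'$ is increasing, $q^u\preceq q^v$ for $u<v$. Also, $q^{u+1}$ is $q^u$ shifted by one. Hence
$$F(x):=\sum_{k<0}q^{-x}_k$$
is nondecreasing from $0$ to $1$, and $F(k+1-u)-F(k-u)=q^u_k$. Under a PA, $F(x)=0$ for $x\le0$ and $F(x)=1$ for $x>r$. So $F$ defines an input on $\mathcal X$ that attains (12). Its cost is finite, because $M_u\ge0$ implies $\langle\gamma^u\rangle_{q^u}\le C_\infty$.

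Between consecutive points of $S_0$, the set $\Lambda_{-x}$ is constant and contains $-1$ and $0$. As $\lambda c'$ is strictly increasing, Lemma 4 shows that $F$ is strictly increasing there. The support is therefore $\mathcal X$.

Finally, if $u_i\to u$ with $\Lambda_{u_i}=\Lambda_u$, then $|\gamma^{u_i}_k-\gamma^u_k|\le o(1)(1+|k|^\alpha)$. The $q^{u_i}$ have bounded $\alpha$-th moments, so they form a maximizing sequence for $\Phi_u$ and converge to $q^u$. Thus $F$ is continuous everywhere without PA, and continuous off $S_0$ with PA. ∎

### Proof of Case IVa

From now on $\rho>0$, and $C$ denotes positive constants that depend only on $t$ and $\alpha$.

For small budgets, the equiprobable input on $\{0,\bar c^{1/\alpha}\}$ has rate $(1-1/t)\,\bar c^{1/\alpha}\log2$ by Lemma 3. For every $\beta\ge1$, an input on $\theta+\mathbb Z$ satisfies
$$R\le H\le\beta\langle c\rangle+\log\sum_{x\in\theta+\mathbb Z}e^{-\beta|x|^\alpha}\le\beta\langle c\rangle+Ce^{-\beta/2^\alpha}.$$
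With $\beta=2^\alpha\log(1/\bar c)$, any scheme of such inputs has rate $O(\bar c\log(1/\bar c))=o(\bar c^{1/\alpha})$. This proves the second claim.

For the first claim, by Theorem 1 it suffices to treat a maximizer $\mu$ of $L_\lambda$ for small $\lambda\in(0,1]$. *Step A* splits $L_\lambda$ into the losses and the gain caused by leaving a lattice. *Steps B and C* bound the losses from below. *Steps D and E* bound the gain in terms of the losses, and *Step F* concludes.

**Step A (Losses and gain).** Let $g(x):=\{x\}(1-\{x\})$, and let $X'$ be an independent copy of $X$. Since $g$ has period one, there is $|\theta|\le1/2$ with $\langle g(X-\theta)\rangle\le\langle g(X-X')\rangle$. The functional $R$ is translation invariant, so we may replace $X$ by $X-\theta$ and the cost by $c(x)=|x+\theta|^\alpha$. Then
$$\langle g(X)\rangle\le\langle g(X-X')\rangle. \tag{13}$$
Apply Lemma 4 with $\gamma_k=\lambda c(k)$, and put $\bar B:=\int_0^1B(p^u)\,du$. We have $\int_0^1\langle c\rangle_{p^u}\,du=\langle\tilde c\rangle_\mu$, so (6) and (10) give
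$$L_\lambda(\mu)=M-(\Delta+\bar B)+\lambda\langle\tilde c-c\rangle_\mu. \tag{14}$$
We will show that the last term is at most $(\Delta+\bar B)/2$.

**Step B (The lattice optimizer).** Let $k_*$ be a mode of $q$, and let $\kappa:=q_{k_*}$. By log-concavity, $q_{k+i}/q_k\le q_{k_*+i}/\kappa$ for $k\ge k_*$ and $i\ge0$. Hence
$$\sum_{j\ge k}q_j\le\frac{q_k}\kappa,\qquad\sum_{j=k_*}^k\frac{q_k}{q_j}\le\frac1\kappa\qquad(k\ge k_*), \tag{15}$$
and likewise to the left of $k_*$.

**Lemma 5 (Stability).** *For every $p$ and $k$,*
$$\sum_j(\sqrt{p_j}-\sqrt{q_j})^2\le C\kappa^{-2}B(p),\qquad(\sqrt{p_k}-\sqrt{q_k})^2\le C\kappa^{-1}B(p).$$

*Proof:* Put $f:=\sqrt{p/q}$ and $\mathcal E:=\sum_k\min\{q_k,q_{k+1}\}(f_{k+1}-f_k)^2$. If $\beta$ is the Bhattacharyya coefficient of $p_W$ and $q_W$, then $D(p_W\|q_W)\ge-\log\beta^2\ge1-\beta^2$. Moreover,
$$p(W)(1-\beta^2)=\min_a\sum_{k\in W}q_k(f_k-a)^2.$$
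Keeping the first two points of each window of length $n+1$ gives $B(p)\ge\rho\,\mathcal E/(2t)$.

Next we prove a weighted Hardy inequality by the usual summation by parts. Let $y$ be eventually constant with $y_{k_*}=0$, and let all sums run over $k>k_*$. By (15) and $q_k\le q_{k-1}$,
$$\sum q_ky_k^2\le\frac1\kappa\sum q_k|y_k^2-y_{k-1}^2|\le\frac2\kappa\Big(\sum q_k(y_k-y_{k-1})^2\Big)^{1/2}\Big(\sum q_ky_k^2\Big)^{1/2}.$$
Apply this on both sides of $k_*$ to $f-f_{k_*}$, held constant beyond an index that tends to infinity. This gives $\|f-f_{k_*}\|^2_{L^2(q)}\le4\mathcal E/\kappa^2$. Since $\|f\|_{L^2(q)}=1$, also $(f_{k_*}-1)^2\le4\mathcal E/\kappa^2$, and the first claim follows.

By Cauchy–Schwarz and the second bound in (15), $q_k(f_k-f_{k_*})^2\le\mathcal E/\kappa$. As $q_k\le\kappa$, the second claim follows. ∎

We need three more properties of $q$. Comparison with the unit mass at $0$ shows that $-1\le M\le C_\infty$. Equation (9) implies
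$$\frac\rho t\log\frac{q_{k\pm1}}{q_k}\le M+\gamma_k\le\log(n+1)+\max_{|j-k|\le n}\log\frac{q_j}{q_k}. \tag{16}$$
At the mode, the upper bound gives $\gamma_{k_*}\le C$. So $\gamma_k\le C$ for $|k-k_*|\le n+1$, and the lower bound yields
$$q_k\ge\kappa/C\qquad(|k-k_*|\le n+1). \tag{17}$$

Let $\sigma_k:=\log(q_{k-1}/q_k)$. For $k>k_*$, log-concavity bounds the maximum in (16) by $n\sigma_k$. Set $K:=\lceil A\lambda^{-1/\alpha}\rceil$ with a sufficiently large constant $A=A(t,\alpha)$. Then $K>\max\{|k_*|,n\}$ and
$$\sigma_k\ge\max\{8(n+1),\ \lambda k^\alpha/C\}\qquad(k\ge K). \tag{18}$$
The mirror image holds for $k\le-K$.

Finally, compare $q$ with the distribution in (8) for $h=\lceil\lambda^{-1/(2+\alpha)}\rceil$. This gives $\lambda\langle c\rangle_q\le Ch^{-2}+\lambda h^\alpha\le C\lambda h^\alpha$. By Markov's inequality, half the mass of $q$ lies on at most $Ch$ points, so
$$\kappa^{-2}\le C\lambda^{-2/(2+\alpha)}. \tag{19}$$

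**Step C (Two roundings).** Let $u,v$ be independent and uniform on $(0,1)$, and let $\mathbb E$ denote the mean over them. Define
$$J(x):=\lfloor x+u\rfloor+\lfloor x+v\rfloor,\qquad m_j:=\mu\{J=j\},\qquad b:=\sum_{j\text{ odd}}m_j.$$
By (4), $J(x+d)-J(x)$ is odd with probability $2g(d)$, and it then equals $2\lfloor d\rfloor+1$. Since $J(0)=0$, it follows that
$$\mathbb E\,b(1-b)=\langle g(X-X')\rangle,\qquad\mathbb E\,m_{2k-1}=2\int_{[k-1,k)}g\,d\mu. \tag{20}$$

Put $N:=2n+1$. Let $\Pi_i$ be the $\nu$-measure of the pairs with $J(Q(s))=i$ and $J(Q(s'))=i+N$. By (5),
$$\mathbb E\sum_i\Pi_i=2\int_{n<d<n+1}g(d)\,d\nu\le C\Delta.$$
The level sets of $J\circ Q$ are consecutive intervals of lengths $m_j$. Integrating over $s$ first gives
$$\Pi_i\ge m_{i+N}\log\Big(1+\frac{m_i}{m_{i+1}+\dots+m_{i+N}}\Big)\ge\frac{m_im_{i+N}}{m_i+\dots+m_{i+N}}, \tag{21}$$
where both bounds are read as $0$ if $m_{i+N}=0$. We collect the losses in
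$$\Gamma:=\sum_i\Pi_i+\kappa^{-2}\big(B(p^u)+B(p^v)\big),\qquad\mathbb E\,\Gamma\le C\kappa^{-2}(\Delta+\bar B). \tag{22}$$

All these quantities are symmetric in $u$ and $v$, so in the next two steps we fix $u<v$. The sums $e_j:=m_j+m_{j+1}$ then satisfy $e_{2k}=p^u_k$ and $e_{2k-1}=p^v_k$. Let $\hat q_j:=q_{\lceil j/2\rceil}$. Call $j$ *good* if $\hat q_j/4\le e_j\le4\hat q_j$, and *bad* otherwise. By Lemma 5,
$$\sum_j\big(\sqrt{e_j}-\sqrt{\hat q_j}\big)^2\le C\Gamma,\qquad\hat q_j\le C\kappa\Gamma\quad\text{for bad }j. \tag{23}$$

**Step D (The bulk).** Nearly all the mass has one parity of $J$, because a change of the dominant parity has a price. This is a domain wall argument of the kind used in statistical mechanics.

**Lemma 6 (One parity dominates).** $\min\{b,1-b\}\le C\Gamma$.

*Proof:* Within this proof, shift the indices so that $k_*=0$. This does not change parities. By (15) and (23),
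$$\sum_{i\ge j}m_i\le\sum_{i\ge j}e_i\le C\Gamma+4\hat q_j/\kappa\qquad(j\ge0). \tag{24}$$
If some $j$ with $|j|\le N$ is bad, then $\Gamma\ge1/C$ by (17) and (23), and we are done. Assume that all these indices are good.

Put $a_j:=\min\{m_j,m_{j+1}\}$, and suppose that $0,\dots,j$ are all good. For $j-N\le i\le j$ we have $\hat q_i\le C\hat q_{j-N}$, by monotonicity if $j\ge N$ and by (17) otherwise. Hence $m_{j-N}+\dots+m_{j+1}\le Ce_{j-N}$. Also,
$$a_je_{j-N}\le m_{j-N}m_j+m_{j-N+1}m_{j+1}.$$
So (21) gives $a_j\le C(\Pi_{j-N}+\Pi_{j-N+1})$. The sum of $a_j$ over all such $j$ is therefore at most $C\Gamma$.

Call a parity *minor* if it is that of the smaller of $m_0,m_1$, fixing either choice in a tie. Let $\ell\ge1$ be the first index that is bad, or for which the minor member of $m_\ell,m_{\ell+1}$ is strictly the larger one. Put $\ell=\infty$ if there is none. The minor masses with indices in $[0,\ell]$ sum to at most $\sum_{0\le j<\ell}a_j\le C\Gamma$. If $\ell$ is finite, there are three possibilities.

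1. The index $\ell$ is bad. Then $\hat q_\ell\le C\kappa\Gamma$ by (23).
2. It is good and minor. Then $m_{\ell+1}<m_\ell\le m_{\ell-1}$, so $\hat q_\ell\le4e_\ell\le8a_{\ell-1}$.
3. It is good and not minor. Then $m_{\ell-1}\le m_\ell<m_{\ell+1}$, so $\hat q_\ell\le\hat q_{\ell-1}\le4e_{\ell-1}\le8a_\ell$.

In the last two cases, the bound on $a_j$ gives $\hat q_\ell\le C\sum_i\Pi_i$. By (24), the mass beyond $\ell$ is in every case at most $C(\Gamma+\kappa^{-1}\sum_i\Pi_i)$.

To absorb the second term, we give $\sum_i\Pi_i$ the weight $\kappa^{-1}$ in $\Gamma$. That is, in this lemma and from here on,
$$\Gamma=\kappa^{-1}\sum_i\Pi_i+\kappa^{-2}\big(B(p^u)+B(p^v)\big).$$
Since $\kappa\le1$, this only enlarges $\Gamma$, and the bound on $\mathbb E\,\Gamma$ in (22) still holds.

The reflection $m_i\mapsto m_{1-i}$ sends $e_j$ to $e_{-j}$ and preserves the pair $\{m_0,m_1\}$. It also preserves the last expression in (21), which is the only one we used. The same argument therefore bounds the minor mass on the left. ∎

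**Step E (The tails).** For $\alpha>2$, the gain from leaving the lattice grows with $|x|$, and we need a weighted bound.

**Lemma 7 (Weighted tails).** $\sum_{|k|\ge2K}\lambda|k|^\alpha m_{2k-1}\le C\Gamma$.

*Proof:* We treat $k\ge2K$. The other side follows by reflection, with $u$ and $v$ exchanged. Let $\ell$ be the first $k\ge K$ for which $2k-1$ or $2k$ is bad, with $\ell=\infty$ if there is none.

Let $2K\le k\le\ell$ and $i:=k-n-1$, so that $i\ge k/2\ge K$. The indices $2i,\dots,2k-2$ are good. By (18),
$$m_{2i}\ge e_{2i}-e_{2i+1}\ge q_i/4-4q_{i+1}\ge q_i/8,\qquad m_{2i+1}+\dots+m_{2k-1}\le4(n+1)q_{i+1}.$$
Since $2i+N=2k-1$, the first bound in (21) and (18) give
$$\Pi_{2i}\ge m_{2k-1}\big(\sigma_{i+1}-\log(32(n+1))\big)\ge\lambda k^\alpha m_{2k-1}/C.$$

For $k>\ell$, we use $m_{2k-1}\le p_k$, where $p:=p^v$. Take $W=\{k-1,\dots,k+n-1\}$, so that $q_k/q(W)\le e^{-\sigma_k}$. The variational formula for relative entropy, with the test function $\frac12\sigma_k\mathbf 1_{\{k\}}$, gives
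$$p(W)D(p_W\|q_W)\ge\tfrac12\sigma_kp_k-p(W).$$
Summing over $k>\ell$ and using (18), we obtain
$$\frac14\sum_{k>\ell}\sigma_kp_k\le\frac t\rho B(p)+p_\ell.$$
By (23), $p_\ell\le2q_\ell+C\Gamma\le C\Gamma$. One more use of (18) finishes the proof. ∎

**Step F (Conclusion).** On $[k-1,k]$, convexity gives
$$\tilde c-c\le\big(c'(k)-c'(k-1)\big)\,g\le C(1+|k|)^{\alpha-2}g.$$
The factor $\lambda(1+|k|)^{\alpha-2}$ is at most $C(\lambda+\lambda^{2/\alpha})$ for $|k|<2K$, and at most $C\lambda^{2/\alpha}\cdot\lambda|k|^\alpha$ otherwise. By (13), (20) and Lemma 6, $\langle g(X)\rangle\le C\,\mathbb E\,\Gamma$. Using (20) and Lemma 7 for the tails, and then (22) and (19), we get
$$\lambda\langle\tilde c-c\rangle\le C(\lambda+\lambda^{2/\alpha})\,\mathbb E\,\Gamma\le C(\lambda+\lambda^{2/\alpha})\,\lambda^{-2/(2+\alpha)}\,(\Delta+\bar B).$$
The coefficient tends to zero with $\lambda$, uniformly in $\mu$ and $\theta$. For small $\lambda$, (14) thus gives $L_\lambda(\mu)\le M-(\Delta+\bar B)/2$.

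But $L_\lambda(\mu)\ge L_\lambda(q)=M$. Hence $\bar B=0$, so $p^u=q$ for almost every $u$, and $\mu=q$. Undoing the translation and applying Lemma 4 proves Case IVa. ∎

### Proof of Case IVb

Constants may now also depend on $r$. Apply Lemma 4 with $\Lambda=\{0,\dots,r\}$ and $\gamma_k=\lambda k^\alpha$. Since $r\in\mathbb N$, each $p^u$ with $0<u<1$ lives on $\Lambda$. Identity (14), Lemma 5, (16) and Step C therefore hold without any translation.

Let $r\ge2n$ and $0\le\lambda\le1$. By (16), all $q_k$ are at least a constant $\delta>0$. For $u<v$,
$$m_{2k}=\sum_{j\le k}p^v_j-\sum_{j<k}p^u_j.$$
Suppose that $p^u$ and $p^v$ are both within total variation distance $\delta/4$ of $q$. Then $m_{2k}\ge\delta/2$ for $0\le k\le r$. Because $r\ge2n$, every odd $j\in[1,2r-1]$ has $j-N$ or $j+N$ in $[0,2r]$. So (21) gives $\sum_i\Pi_i\ge\delta b/2$. If instead one of the two distances exceeds $\delta/4$, then $\Gamma\ge1/C$ by Lemma 5.

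In both cases $b\le C\Gamma$, so $\langle g(X)\rangle\le C(\Delta+\bar B)$ by (20) and (22). Also $\tilde c-c\le Cg$ on $[0,r]$. By (14), there is $\lambda_1>0$ such that $q=q(\lambda)$ is the only maximizer of $L_\lambda$ for $0\le\lambda\le\lambda_1$.

In particular $\bar c^*=\langle c\rangle_{q(0)}$. By (9), $q(\lambda_1)\ne q(0)$, so $R(q(\lambda_1))<R(q(0))$ and hence $\bar c_1:=\langle c\rangle_{q(\lambda_1)}<\bar c^*$. For $\lambda>\lambda_1$, every maximizer of $L_\lambda$ has cost at most $\bar c_1$. By Theorem 1, every budget $\bar c>\bar c_1$ thus has $\lambda\le\lambda_1$, which proves the first claim.

Now let $r<2n$ and $\lambda>0$. An optimal input supported in $\Lambda$ would equal $q$. Choose a half-integer $x_0$ with $|x_0-r/2|\le1/2$, and move a mass $\varepsilon$ from each of $x_0\pm1/2$ to $x_0$. Every point of $\Lambda$ is within distance $n$ of $x_0$, so $\Delta=0$. Each $p^u$ differs from $q$ by $O(\varepsilon)$, so $\bar B=O(\varepsilon^2)$. The gain in (14) is $2\varepsilon\lambda(\tilde c-c)(x_0)>0$, so $q$ is not optimal. ∎

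## IV. Discussion

Identity (6) explains the role of the noise ratio. For integer $t$, rounding leaves the mean secrecy rate unchanged, and a strictly convex cost spreads the input as in [3]. For non-integer $t$, pairs of input points at a distance strictly between $\lfloor t\rfloor$ and $\lceil t\rceil$ are penalized. The penalty is of first order in the displacement from a lattice, which is why the lattice becomes exactly optimal at a finite budget. For $t=3/2$, the limit $C_\infty$ is about $0.462$ nats, whereas a wide continuous uniform input gives $\log t\approx0.405$.

Case I also sharpens a known inequality. The quantity $I_w$ is the entropy at scale $w$ used in [12], where Lemma 8, credited to Lindenstrauss and Varjú, states that $I_w-I_{tw}\le2\log t$. The exact supremum of this difference is $C_\infty(t)$. For $1<t\le2$ it equals $2(1-1/t)\log2$. Chaining over scales, and letting $t\downarrow1$ for sharpness, shows that the best constant in place of $2$ is $2\log2\approx1.386$.

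Several questions remain open. For $t\notin\mathbb N$ and $\alpha>1$, we have not described the optimal input at small budgets or shown that there is a single critical budget. We have also not determined the shift $\theta$, or whether time sharing is ever necessary. Under a PA with $r\notin\mathbb N$, Case II supplies the candidate grid $S_0$, but we do not know when it remains optimal for a convex cost.
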